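\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\TCzero}{\mathsf{TC}^0}
\newcommand{\Lsp}{\mathsf{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}

\title{Add Them Up! A Short Proof That One Long Chain of Thought\\ Beats Many Short Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can spend its inference budget on one long chain of thought or on a vote among many short ones. Mirtaheri, Edelman, Jelassi, Malach and Boix-Adser\`a proved that graph connectivity separates these strategies if $\Lsp\not\subseteq\TCzero$. Their proof simulates the vote by a randomized circuit and uses two derandomization arguments. We give a simpler proof, in which no circuit is randomized and the vote is never simulated. The probability that one short chain answers ``yes'' is a sum of polynomially many products. A threshold circuit can therefore evaluate it, so it cannot separate yes-instances from no-instances. The same argument rules out exponentially many chains and, over a fixed alphabet, chains of logarithmic length.
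\end{abstract}

\section{Introduction}\label{sec:intro}

There are two standard ways to give a transformer more computation at test time.
\begin{enumerate}
\item[(1)] \textbf{Parallel scaling} draws independent responses and combines their answers, for instance by majority vote.
\item[(2)] \textbf{Sequential scaling} lengthens the chain of thought (CoT) that precedes a single answer.
\end{enumerate}

Mirtaheri et al.\ \cite{MEJMB25} showed that the first cannot replace the second. Their main theorem on transformers (Theorem~1 there, formalized as Theorem~4) has two halves. One CoT of polynomial length solves a graph connectivity problem. If $\Lsp\not\subseteq\TCzero$, a vote among polynomially many CoTs of constant length does barely better than guessing in the worst case. To prove the second half, they build a circuit that carries out the entire random experiment. Yet the vote depends on the input through a single number, the probability that one chain answers $\yes$. This suggests a question:

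\begin{center}
\textit{Does the separation follow from computing that one number?}
\end{center}

\subsection{Our contributions}

We show that it does.

\paragraph{A simpler proof}
The original argument has four lemmas. They give a total variation estimate for autoregressive sampling, a randomized circuit that samples a chain, a derandomization by Chernoff and union bounds, and a randomized reduction from $(s,t)$-connectivity that is derandomized in turn. The argument then invokes the $\Lsp$-hardness of $(s,t)$-connectivity.

We replace the first three lemmas by the formula for the probability of a $\yes$, a comparison with a threshold, and a few lines of coupling. We replace both the fourth lemma and the hardness theorem by writing down the configuration forest of a logspace machine. The only results we import are the background facts on transformers and circuit arithmetic \cite{Chi25,MS24} that also underlie the original proof. The positive half was already an immediate consequence of \cite{MS24}, and its proof is unchanged.

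\paragraph{A stronger conclusion}
Our circuit does not contain a copy of the transformer for each voter. As a result, the number of chains may be $2^{n^a}$ for any constant $a$, and the bound on the advantage over guessing improves from $1/n$ to $2^{-n^a}$. Over a fixed alphabet, the chains may have length $O(\log n)$. In \cite{MEJMB25}, an exponential gap is proved only in a separate abstraction, the vertex query model, which we do not revisit.

\paragraph{Related work}
Enumerating all short chains is an idea from work on deterministic decoding \cite{LLZM24,MS25}, and the $\Lsp$-hardness of problems on forests is classical \cite{CM87}. Appendix~\ref{app:related} gives details.

\section{The connectivity task}\label{sec:task}

The task is the one introduced in \cite{MEJMB25}.

\begin{definition}[$(s,t_1,t_2)$-connectivity]
An instance of size $n$ is an undirected graph on $n$ vertices with marked vertices $s,t_1,t_2$, such that the component of $s$ contains exactly one of $t_1,t_2$. The answer is $\yes$ if it contains $t_1$, and $\no$ otherwise. The instance is \emph{symmetric} if the graph has exactly two components and some automorphism exchanges $t_1$ and $t_2$.
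\end{definition}

Our hard instances are symmetric, so they respect the convention in \cite{MEJMB25} that the two components are identical. The prompt lists the edges and then the marked vertices, and we identify an instance with its prompt. A vertex name may be a fixed-width binary string, in which case the token alphabet $\Sigma$ is fixed. For the negative result it may also be a single token, in which case $|\Sigma|\le\poly(n)$.

\section{Separating sequential from parallel scaling}\label{sec:theory}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
If $\Lsp\not\subseteq\TCzero$, then transformers of bounded depth and limited precision behave as follows on $(s,t_1,t_2)$-connectivity.
\begin{itemize}
\item \textbf{One long chain suffices}: Some transformer solves every instance with a CoT of polynomial length.
\item \textbf{Many short chains do not}: For every transformer, a majority vote among at most $2^{\poly(n)}$ independent CoTs of constant length has worst-case accuracy below $\frac12+2^{-n}$ for infinitely many $n$.
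\end{itemize}
\end{theorem}

\paragraph{Proof ingredients}
Take a language $A$ in $\Lsp$ but not in $\TCzero$, and encode each word $w$ as a connectivity instance $x_w$. Let $p(x)$ be the probability that one chain answers $\yes$ on $x$. Summing over all chains evaluates $p(x_w)$ in $\TCzero$, up to an exponentially small error. No threshold on the computed value can decide $A$. Hence, up to that error, some yes-instance has a value of $p$ no larger than that of some no-instance. A vote is monotone in $p$, so it cannot do well on both. Appendix~\ref{app:proof} contains the complete proof.

\section{Discussion}

Voting amplifies a preference that a single chain already has, and the preference of a short chain is computable in constant depth. The cap on the number of voters comes only from numerical error. If the next-token probabilities are rationals that can be computed exactly in $\TCzero$, then the proof applies with $\delta=0$, and no number of voters lifts the worst-case accuracy above $\frac12$ at the hard sizes.

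The method needs the number of possible chains to be polynomial. It therefore says nothing about chains of superlogarithmic length. Like the original theorem, it concerns worst-case instances and rests on an unproved circuit lower bound.

\begin{thebibliography}{MEJMB25}

\bibitem[Chi25]{Chi25}
D.~Chiang.
Transformers in DLOGTIME-uniform $\TCzero$.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2409.13629.

\bibitem[CM87]{CM87}
S.~A. Cook and P.~McKenzie.
Problems complete for deterministic logarithmic space.
\emph{Journal of Algorithms}, 8:385--394, 1987.

\bibitem[GBR26]{GBR26}
J.~Gai, A.~Block, and A.~Risteski.
Understanding the benefits of scaffolds through computational separations.
arXiv:2610.27157, 2026.

\bibitem[HFXMR26]{HFXMR26}
J.~He, J.~Fan, X.~Xiao, R.~Marculescu, and A.~Ribeiro.
Ceiling of a task: When can a transformer succeed without its chain of thought?
arXiv:2609.33134, 2026.

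\bibitem[LLZM24]{LLZM24}
Z.~Li, H.~Liu, D.~Zhou, and T.~Ma.
Chain of thought empowers transformers to solve inherently serial problems.
In \emph{ICLR}, 2024. arXiv:2402.12875.

\bibitem[MEJMB25]{MEJMB25}
P.~Mirtaheri, E.~Edelman, S.~Jelassi, E.~Malach, and E.~Boix-Adser\`a.
Let me think! A long chain-of-thought can be worth exponentially many short ones.
arXiv:2505.21825, 2025.

\bibitem[MS24]{MS24}
W.~Merrill and A.~Sabharwal.
The expressive power of transformers with chain of thought.
In \emph{ICLR}, 2024. arXiv:2310.07923.

\bibitem[MS25]{MS25}
W.~Merrill and A.~Sabharwal.
A little depth goes a long way: The expressive power of log-depth transformers.
In \emph{NeurIPS}, 2025. arXiv:2503.03961.

\bibitem[RAMC26]{RAMC26}
Y.~Ran-Milo, Y.~Alexander, S.~Mendel, and N.~Cohen.
Outcome-based RL provably leads transformers to reason, but only with the right data.
arXiv:2601.15158, 2026.

\bibitem[TT99]{TT99}
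J.~Tarui and S.~Toda.
Some observations on the computational complexity of graph accessibility problem.
In \emph{Computing and Combinatorics (COCOON)}, 1999.

\end{thebibliography}

\appendix

\section{Proof of the separation}\label{app:proof}

\subsection{Preliminaries: transformers and threshold circuits}

As in \cite{MEJMB25}, $\TCzero$ is the non-uniform class defined by circuits of constant depth and polynomial size, with NOT gates and unbounded fan-in AND, OR and MAJORITY gates. The class $\Lsp$ is deterministic logarithmic space.

A transformer $T$ maps a string $y$ to a vector of logits indexed by $\Sigma$. The next token is $\sigma$ with probability $\pi(\sigma\mid y)=\mathrm{softmax}(T(y))_\sigma$. We use two published results.

\begin{proposition}[Arithmetic and one forward pass; \cite{Chi25}]\label{prop:circuits}
\leavevmode
\begin{enumerate}
\item[(a)] Sums, products and comparisons of polynomially many rationals of polynomial bit length can be computed in $\TCzero$.
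\item[(b)] Let $T$ be a softmax-attention transformer of bounded depth and polynomial precision, and let $r$ be a polynomial. Given a string $y$ of length $\poly(n)$ and a token $\sigma$, a $\TCzero$ circuit computes a rational $\hat\pi(\sigma\mid y)\in[0,1]$ within $2^{-r(n)}$ of $\pi(\sigma\mid y)$.
\end{enumerate}
\end{proposition}

Part (a) is Lemma~5 of \cite{Chi25}. For (b), the proof of Theorem~13 there computes each logit, and the proof of Theorem~14 approximates a softmax. Theorem~14 also gives (b) for transformers evaluated in exact real arithmetic. For an alphabet of polynomial size, the embedding table is hard-wired and the logits are computed in parallel. Our negative result uses no property of $T$ other than (b).

\begin{proposition}[Simulating a Turing machine; Theorem~2 of \cite{MS24}]\label{prop:tm}
Let $M$ be a Turing machine that outputs one bit within polynomial time $t(N)$ on inputs of length $N$. Some log-precision transformer of bounded depth, decoded greedily, outputs the same bit after $O(t(N))$ steps of CoT. It uses saturated attention, strict causal masking and projected pre-norm.
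\end{proposition}

A chain of length $\ell$ is a string $z\in\Sigma^\ell$ sampled token by token after the prompt. It votes $\yes$ if it lies in a specified set $Y\subseteq\Sigma^\ell$, and $\no$ otherwise. In \cite{MEJMB25}, $Y$ consists of the strings that end in $\yes$. Allowing any $Y$ also covers chains that stop early, since we can continue them and ignore the extra tokens.

Ties in a majority vote may be broken by any rule that depends on the votes and on independent coins. For fixed coins, the outcome is \emph{monotone}: changing a vote from $\no$ to $\yes$ preserves the outcome $\yes$. Indeed, at least half of the votes were $\yes$ before the change, so more than half are afterwards.

\subsection{The result}

We first encode a logspace computation as a connectivity instance.

\begin{lemma}[Configuration forest]\label{lem:forest}
Let $A\subseteq\{0,1\}^*$ be in $\Lsp$. There is a $\TCzero$ map $w\mapsto x_w$ to symmetric instances such that $x_w$ has answer $\yes$ exactly when $w\in A$. The size $n$ of $x_w$ depends only on $k=|w|$, and $k\le n\le\poly(k)$.
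\end{lemma}

\begin{proof}
Fix a logspace machine deciding $A$. Let $Q$ be its set of configurations (state, head positions and work tape) for inputs of length $k$. Then $q=|Q|$ satisfies $k\le q\le\poly(k)$. Let $f_w(c)$ be the successor of $c$ on input $w$, with $f_w(c)=c$ if $c$ is halting or has no successor in $Q$. The run from the initial configuration $c_0$ repeats no configuration before it halts. Hence $w\in A$ exactly when $f_w^q(c_0)$ is accepting.

Take the vertex set $(Q\times\{0,\dots,q\}\times\{1,2\})\cup\{t_1,t_2\}$, and join each triple to one parent:
\[
(c,i,b)\to(f_w(c),i+1,b)\quad\text{for } i<q,
\qquad
(c,q,b)\to
\begin{cases}
t_b&\text{if $c$ is accepting,}\\
t_{3-b}&\text{otherwise.}
\end{cases}
\]
The resulting undirected graph consists of two trees, rooted at $t_1$ and $t_2$. Replacing $b$ by $3-b$ in every triple and exchanging the roots is an automorphism. The vertex $s=(c_0,0,1)$ has root $t_1$ exactly when $w\in A$.

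List the edges in a fixed order of their child vertices. Since $f_w(c)$ depends only on $c$ and the input symbol that $c$ scans, each token of the prompt depends on at most one bit of $w$. So the map is in $\TCzero$.
\end{proof}

Next we compute the probability $p(x)$ that one chain of length $\ell=\ell(n)$ votes $\yes$ on an instance $x$ of size $n$.

\begin{lemma}[Adding up the chains]\label{lem:sum}
Let $T$ be as in Proposition~\ref{prop:circuits}(b), and suppose that $|\Sigma|^{\ell}\le\poly(n)$. For every polynomial $r$, there is a function $\hat p\ge0$ in $\TCzero$ with $|\hat p(x)-p(x)|\le2^{-r(n)}$.
\end{lemma}

\begin{proof}
By definition,
\[
p(x)=\sum_{z\in Y}\ \prod_{i=1}^{\ell}\pi(z_i\mid x z_1\cdots z_{i-1}).
\]
Define $\hat p$ by the same formula with $\hat\pi$ in place of $\pi$, taking $\hat\pi$ accurate to $\eta=2^{-r(n)}/(\ell|\Sigma|^\ell)$. There are polynomially many factors, and they can all be evaluated in parallel, so $\hat p$ is in $\TCzero$ by Proposition~\ref{prop:circuits}. All factors lie in $[0,1]$, so each of the at most $|\Sigma|^\ell$ products changes by at most $\ell\eta$.
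\end{proof}

We can now state and prove the formal version of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
The following hold for $(s,t_1,t_2)$-connectivity.
\begin{itemize}
\item \textbf{One long chain suffices}: For some constant $c$, a log-precision transformer of bounded depth solves every instance of size $n$ with a CoT of length at most $n^c$.
\item \textbf{Many short chains do not}: Assume $\Lsp\not\subseteq\TCzero$. Let $T$ be as in Proposition~\ref{prop:circuits}(b), let $a\ge1$ be an integer, and let $\ell=\ell(n)$ satisfy $|\Sigma|^{\ell}\le\poly(n)$. For infinitely many $n$, there are two symmetric instances of size $n$ with the following property. For every $m\le2^{n^a}$ and every tie-breaking rule, the majority vote of $m$ independent chains of length $\ell$ is correct with probability less than
\[
\tfrac12+2^{-n^a}
\]
on at least one of the two.
\end{itemize}
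\end{theorem}

The condition on $\ell$ holds for constant $\ell$ when $|\Sigma|\le\poly(n)$, and for $\ell=O(\log n)$ when $\Sigma$ is fixed. Theorem~4 of \cite{MEJMB25} concerns $n^{C_2}$ chains of constant length $C_1$ and has the bound $\frac12+\frac1n$. It follows from the case $a=1$, because $n^{C_2}\le2^n$ and $2^{-n}<1/n$ for large $n$.

\begin{proof}
With binary vertex names, a prompt has $O(n^2\log n)$ tokens, and breadth-first search finds the answer in time $\poly(n)$. Proposition~\ref{prop:tm} gives the first part.

For the second part, choose $A\in\Lsp\setminus\TCzero$ and take $x_w$ from Lemma~\ref{lem:forest}. Take $\hat p$ from Lemma~\ref{lem:sum} with error at most $\delta=2^{-2n^a-1}$. We claim that for infinitely many $k$ there are words $u,v$ of length $k$ with
\begin{equation}\label{eq:pair}
u\in A,\qquad v\notin A,\qquad \hat p(x_u)\le\hat p(x_v).
\end{equation}
Suppose not. Let $\theta_k$ be the largest value of $\hat p(x_v)$ over words $v\notin A$ of length $k$, or $-1$ if there are none. For all large $k$, a word $w$ of length $k$ lies in $A$ exactly when $\hat p(x_w)>\theta_k$. The number $\theta_k$ has polynomially many bits and can be hard-wired, as can the answers at the finitely many remaining lengths. This puts $A$ in $\TCzero$, a contradiction.

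Fix $u,v$ as in \eqref{eq:pair}. The instances $x_u$ and $x_v$ have the same size $n\ge k$, their answers are $\yes$ and $\no$ respectively, and $p(x_u)-p(x_v)\le2\delta$. Generate the votes on both from the same independent uniform variables $U_1,\dots,U_m\in[0,1)$, letting voter $j$ say $\yes$ on $x$ when $U_j<p(x)$. Use the same tie-breaking coins as well.

If both outcomes are correct, then by monotonicity some voter says $\yes$ on $x_u$ and $\no$ on $x_v$. That is, $p(x_v)\le U_j<p(x_u)$ for some $j$, which has probability at most $2m\delta$. Therefore
\[
\Pr[\text{correct on }x_u]+\Pr[\text{correct on }x_v]
\le1+\Pr[\text{correct on both}]
\le1+2m\delta .
\]
One of the two terms on the left is at most $\frac12+m\delta<\frac12+2^{-n^a}$.
\end{proof}

\section{Further related work}\label{app:related}

\paragraph{Short chains and threshold circuits}
Li, Liu, Zhou and Ma \cite[Theorem~3.2]{LLZM24} showed that $O(\log n)$ steps of greedy decoding stay in $\TCzero$, by checking all candidate chains in parallel; see also \cite{MS25}. Gai, Block and Risteski \cite{GBR26} apply this enumeration to directed reachability, in a model that accepts when some transcript passes all checks. Lemma~\ref{lem:sum} is a weighted form of the same idea. Our contribution is to combine it with the threshold argument in \eqref{eq:pair}, which removes both the sampling and the vote from the circuit. The coupling by shared uniform variables is textbook. He et al.\ \cite{HFXMR26} bound the accuracy of general constant-pass procedures by simulating them with randomized circuits, as \cite{MEJMB25} does for voting.

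\paragraph{Hardness of connectivity}
Viewing a deterministic logspace computation as a forest is standard; see Cook and McKenzie \cite{CM87}. Tarui and Toda \cite{TT99} proved $\Lsp$-hardness, under $\mathsf{NC}^1$ reductions, even for graphs made of two paths. Ran-Milo et al.\ \cite{RAMC26} use threshold circuits to argue that a traversal task on such graphs needs a CoT. Lemma~\ref{lem:forest} is the standard construction, doubled so that the two components are identical; the reduction in \cite{MEJMB25} also takes two copies of a graph. We claim no novelty for the hardness itself. The construction helps here because every instance it produces satisfies the promise, which makes random relabeling unnecessary.

\end{document}
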